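# A slow mode of the boundary point method at low-rank solutions, and how to remove it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malick, Povh, Rendl and Wiegele saw their boundary point method converge very slowly on some Lovász theta problems, and suggested rank-one solutions as a possible cause. We prove that rank one does slow the method down. We take a constant parameter $t$ and consider problems, such as theta and max-cut, in which the trace is fixed to one and $I/n$ is feasible. At a strictly complementary rank-one solution, the iteration has an invariant disc on which each step multiplies the error by exactly $\sqrt{1-1/n}$, whatever $t$ is. A shift of the eigenvalues replaces this block of the linearized iteration by zero and leaves the rest unchanged. For theta problems with such a solution, we prove linear convergence from every starting point. The iteration bound of the shifted method depends only on an explicit condition number and the accuracy, while that of the original method carries an unavoidable extra factor $n$. On random graphs with a planted stable set of linear size, starting from zero with $0.1\le nt\le 10$, the original method needs $\Omega(n)$ iterations to reach accuracy $n^{-1/2}$. The shifted method reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations.

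**Key words:** semidefinite programming, boundary point method, ADMM, Lovász theta number, error bounds

## 1 Introduction

### 1.1 Motivations

Let $\mathcal S_n$ be the space of symmetric matrices of order $n$, with the trace inner product and its norm $\|\cdot\|$. The spectral norm is written $\|\cdot\|_2$. We consider the pair of semidefinite programs (SDP)

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^\top y:\ C-\mathcal A^*y=Z\succeq0\}. \tag{1}$$

The boundary point method [PRW06], [MPRW09] is a standard tool when (1) has many constraints. With one inner iteration it is the alternating direction method of multipliers (ADMM) [WGY10], hence a Douglas–Rachford iteration [LM79].

In [MPRW09, §5.4] the method computes theta numbers of DIMACS graphs in 200 to 2000 iterations, but it is very slow on the Sanchis graphs. The authors point to the rank-one optimal solutions of these instances as one possible reason. Yet a rank-one solution means that the relaxation is exact, which one would expect to be the easy case. Can rank one alone make the method slow? If so, by how much, and can this be repaired?

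Local linear convergence of ADMM is known under primal and dual nondegeneracy [HSZ18], and when the limit is strictly complementary [KJY25]. See [DLY26] for conic programs, and [Kan26] for an error bound for exact Boolean moment relaxations, which are degenerate. The slow runs documented in [KJY25] are linked there to a near failure of strict complementarity. To our knowledge, this literature neither derives a slow rate from the rank nor determines how the rate depends on $n$ for theta problems.

Our contributions are the following. They concern constant $t$ and the class of problems defined by assumption (T) below.

- A strictly complementary solution which is a multiple of a projector of rank $r$ creates a mode with contraction factor exactly $\sqrt{1-r/n}$ (Theorem 2.1). This holds for every $t$, however large the margin of strict complementarity. For $r=1$ and $n=1000$, gaining seven digits on this mode takes about 32,000 iterations.
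- If $r=1$, the nonzero eigenvalues of a dual solution are nearly equal, and $t$ is not too small, then the run from the standard starting point is itself slow (Theorem 3.1).
- Shifting the eigenvalues before each projection removes exactly this mode (Proposition 2.4). For theta problems with a strictly complementary rank-one solution, we prove global linear rates which differ by a factor $n$ (Theorem 4.3). The limit of the iterates need not be strictly complementary.

Two ingredients are borrowed. On two subspaces, the Douglas–Rachford rate is the cosine of an angle [BBNPW14]; we find an exact copy of this situation inside the SDP iteration. Keeping a trace constraint in the semidefinite projection is also a known device [LPSW21], [GHILW22]. What is new is the identification of the mode it removes, and the proof of the resulting gain.

The next subsection sets up the two methods. Sections 2 and 3 prove the lower bounds, and Section 4 the upper bounds. Section 5 applies them to perfect graphs and to planted stable sets.

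### 1.2 Two boundary point iterations

We assume throughout that $\mathcal A$ is surjective, that (1) has optimal solutions with no duality gap, and that

$$I\in\operatorname{range}\mathcal A^*,\qquad \mathcal A(I/n)=b. \tag{T}$$

This covers the theta problem, and the max-cut relaxation scaled to $X_{ii}=1/n$. Let $P$ be the orthogonal projector onto $\operatorname{range}\mathcal A^*$, and let $Q=\mathrm{Id}-P$. The linear constraints of (1) read $PX=I/n$ and $QZ=QC$. The dual objective equals $\operatorname{tr}(C-Z)/n$, so all optimal $Z$ have the same trace.

For $V\in\mathcal S_n$ we write $V=V^+-V^-$, with $V^\pm\succeq0$ and $V^+V^-=0$.

**Algorithm 1.1** (Boundary point method; [MPRW09, Algorithm 5.1] with constant $t$).
*Given $t>0$, set $Y=Z=0$. Repeat:*

- *Step 1: Solve $\mathcal A\mathcal A^*y=\mathcal A(C-Z)+(b-\mathcal AY)/t$ and set $V=Y+t(\mathcal A^*y-C)$.*
- *Step 2: Set $X=V^+$, $Z=V^-/t$ and $Y\leftarrow X$.*

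**Algorithm 1.2** (Shifted method).
*As Algorithm 1.1, but before Step 2 replace $V$ by $V-\beta I$, where $\beta\in\mathbb R$ is chosen so that $\operatorname{tr}(V-\beta I)^+=1$.*

The shift needs no additional eigenvalue decomposition. It makes $X$ the projection of $V$ onto $\Delta=\{X\succeq0:\operatorname{tr}X=1\}$.

**Fixed-point forms.** Step 1 gives $V=Q(Y-tC)-tPZ+I/n$. So Algorithm 1.1 iterates the map

$$T(V)=Q(X-tC)+PW+I/n,\qquad X=V^+,\quad W=V-X. \tag{2}$$

Let $\tilde P$ be the projector onto the traceless part of $\operatorname{range}\mathcal A^*$, and let $\tilde Q=\mathrm{Id}-\tilde P$. Up to multiples of $I$, which do not affect $(X,Z)$, Algorithm 1.2 iterates

$$\tilde T(V)=\tilde Q(X-tC)+\tilde PW,\qquad X=\operatorname{Proj}_\Delta(V),\quad W=V-X. \tag{3}$$

In (3) we have $WX=\lambda_{\max}(W)X$ and $Z=(\lambda_{\max}(W)I-W)/t$. For both maps the standard start is $V_0=0$; we also allow other $V_0$.

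Each residual is a sum of two orthogonal terms:

$$V-T(V)=(PX-I/n)+Q(W+tC),\qquad V-\tilde T(V)=\tilde PX+\tilde Q(W+tC). \tag{4}$$

Hence $\operatorname{Fix}T$ consists of the matrices $X-tZ$ with $(X,Z)$ optimal. Also $\operatorname{Fix}\tilde T=\operatorname{Fix}T+\beta_\star I$, where $\beta_\star=t\operatorname{tr}(Z-C)/n$ for any optimal $Z$. We recall a classical identity.

**Proposition 1.3** (Firm nonexpansiveness). *For all $V,V'$, and likewise for $\tilde T$,*

$$\|T(V)-T(V')\|^2+\|(V-T(V))-(V'-T(V'))\|^2=\|V-V'\|^2-2\langle X-X',W-W'\rangle, \tag{5}$$

*and the last inner product is nonnegative.*

*Proof.* By (2) and (4), the left side equals $\|X-X'\|^2+\|W-W'\|^2$. The sign is the monotonicity of the normal cone to a convex set. □

In particular $T$, $\tilde T$, $X$ and $W$ are 1-Lipschitz functions of $V$.

## 2 Slow mode: local analysis

### 2.1 An invariant plane

We assume that (1) has an optimal pair satisfying

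$$X_\star=\Pi/r,\qquad Z_\star\succeq\gamma(I-\Pi),\qquad\gamma>0, \tag{F}$$

where $\Pi$ is an orthogonal projector of rank $r$, with $1\le r<n$. For $r=1$, this just asks for a strictly complementary solution of rank one. Set $V_\star=X_\star-tZ_\star$ and

$$E_1=\frac{\Pi}{\sqrt r},\qquad E_2=\frac{I-\Pi}{\sqrt{n-r}},\qquad c=\sqrt{r/n},\qquad s=\sqrt{1-r/n}.$$

Let $\mathcal P=\operatorname{span}(E_1,E_2)$. Let $\xi(V)=(x,w)$ be the coordinates of the projection of $V-V_\star$ onto $\mathcal P$, in this orthonormal basis. Finally put

$$\Omega=s\begin{pmatrix}s&c\\-c&s\end{pmatrix},\qquad \mu=\min\{1/\sqrt r,\ t\gamma\sqrt{n-r}\}.$$

The matrix $\Omega$ is $s$ times a rotation.

**Theorem 2.1** (Slow mode). *Assume (T) and (F). Let $t>0$ and $V_{k+1}=T(V_k)$.*

*(i) If $V_0\in V_\star+\mathcal P$ and $\|V_0-V_\star\|\le\mu$, then $\xi(V_k)=\Omega^k\xi(V_0)$ and*

$$\operatorname{dist}(V_k,\operatorname{Fix}T)=(1-r/n)^{k/2}\operatorname{dist}(V_0,\operatorname{Fix}T).$$

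*(ii) For every $V_0$,*

$$\operatorname{dist}(V_k,\operatorname{Fix}T)\ge(1-r/n)^{k/2}\|\xi(V_0)\|-\frac{\|V_0-V_\star\|^2}{2\mu}.$$

*Proof.* Every optimal $X$ is complementary to $Z_\star$, so $\langle I-\Pi,X\rangle=0$ and $\langle\Pi,X\rangle=1$. Every optimal $Z$ satisfies $\langle\Pi,Z\rangle=0$ and $\operatorname{tr}Z=\operatorname{tr}Z_\star$. Thus $\xi$ vanishes on $\operatorname{Fix}T$, and

$$\operatorname{dist}(V,\operatorname{Fix}T)\ge\|\xi(V)\|, \tag{6}$$

with equality on $V_\star+\mathcal P$.

Since $PX_\star=I/n$ and $PI=I$, the plane $\mathcal P$ is invariant under $P$. On it, $P$ is the projector onto the unit vector $I/\sqrt n=cE_1+sE_2$. As $P$ is self-adjoint, it commutes with the projection onto $\mathcal P$. From (2),

$$T(V)-V_\star=Q(V^+-X_\star)-P(V^--tZ_\star). \tag{7}$$

Put $g=\langle E_1,V^-\rangle\ge0$ and $e=\langle E_2,V^+\rangle\ge0$. The projections of $V^+-X_\star$ and $V^--tZ_\star$ onto $\mathcal P$ have coordinates $(x+g,e)$ and $(g,e-w)$. Projecting (7) gives

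$$\xi(T(V))=\Omega\,\xi(V)+(Q-P)(g,e), \tag{8}$$

where $Q-P$ acts on $\mathcal P$ as a reflection.

Suppose that $V=V_\star+xE_1+wE_2$ with $w\le t\gamma\sqrt{n-r}$. Then $tZ_\star-wE_2$ is positive semidefinite and orthogonal to $\Pi$, so

$$V^+=\max\{0,\ x+1/\sqrt r\}\,E_1. \tag{9}$$

By (7), $T(V)\in V_\star+\mathcal P$. If moreover $x\ge-1/\sqrt r$, then $g=e=0$. Both conditions hold on the disc of radius $\mu$, which proves (i).

For (ii), apply (5) with $V'=V_\star$. Its inner product equals

$$\langle X_\star,V^-\rangle+t\langle Z_\star,V^+\rangle\ge\mu(g+e).$$

Summing along the run gives $\sum_k(g_k+e_k)\le\|V_0-V_\star\|^2/(2\mu)$. Now iterate (8) and use (6). □

The mechanism is simple. The curvature of the cone does not damp perturbations of $X$ in the direction $X_\star$. The constraints see this direction only through the trace, and the cosine between $X_\star$ and $I$ is $\sqrt{r/n}$. So the scale of $X$ and the multiplier of the trace constraint form an oscillator with almost no damping.

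**Remark 2.2** (Relaxation and inner iterations do not help). Replacing $T$ by $\mathrm{Id}+\rho(T-\mathrm{Id})$ turns the squared modulus of the two eigenvalues into $1-\rho(2-\rho)c^2\ge s^2$.

An extra inner iteration, which updates $y$ and $Z$ but not $Y$, is the map $V\mapsto V-PV^++I/n$. Near $V_\star$, in the basis $(cE_1+sE_2,\ sE_1-cE_2)$ of $\mathcal P$, this map and $T$ act as

$$\begin{pmatrix}s^2&-cs\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}s^2&-cs\\cs&s^2\end{pmatrix}.$$

The product of $j-1$ copies of the first matrix with the second has trace $2s^{2j}$ and determinant $s^{2j}$. Its eigenvalues therefore have modulus $s^j$. The factor per eigenvalue decomposition is again $s$. □

Without (F), low rank still has a cost.

**Proposition 2.3** (Arbitrary low rank). *Assume (T). Let $X_\star$ be the primal solution of least norm, $r$ its rank, and $Z_\star$ any dual solution. If $V_0=(1-h)X_\star-tZ_\star$ with $0<h\le1$, then*

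$$\operatorname{dist}(V_k,\operatorname{Fix}T)\ge\big(1-k\sqrt{r/n}\big)\operatorname{dist}(V_0,\operatorname{Fix}T).$$

*Proof.* For any optimal $(X,Z)$ we have $\langle X_\star,X\rangle\ge\|X_\star\|^2$ and $\langle X_\star,Z\rangle=0$. Hence $\operatorname{dist}(V_0,\operatorname{Fix}T)=h\|X_\star\|\ge h/\sqrt r$. By (4) the first step has length $h/\sqrt n$, and by (5) later steps are no longer. □

### 2.2 Effect of the shift

Under (F) the matrix $V_\star$ is nonsingular, so $V\mapsto V^+$ has a self-adjoint derivative $J$ at $V_\star$. In an eigenbasis of $V_\star$, it multiplies entry $(i,j)$ by $(\lambda_i^+-\lambda_j^+)/(\lambda_i-\lambda_j)$. This factor is read as $1$ or $0$ when both eigenvalues are positive or both negative. Set $\tilde V_\star=V_\star+\beta_\star I$.

**Proposition 2.4** (The shift deletes the slow mode). *Assume (T) and (F). The derivatives $T'(V_\star)$ and $\tilde T'(\tilde V_\star)$ leave $\mathcal P$ and $\mathcal P^\perp$ invariant. They coincide on $\mathcal P^\perp$. On $\mathcal P$, the first is $\Omega$ and the second is zero.*

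*Proof.* We have $T'=QJ+P(\mathrm{Id}-J)$, with $JE_1=E_1$ and $JE_2=0$. The self-adjoint maps $P$ and $J$ preserve $\mathcal P$, hence also $\mathcal P^\perp$.

Differentiating $\operatorname{tr}(V-\beta I)^+=1$ in the direction $H$ gives $\beta'=\langle\Pi,H\rangle/r$. So the derivative of $\operatorname{Proj}_\Delta$ is $\tilde JH=JH-\langle E_1,H\rangle E_1$. Thus $\tilde J$ and $\tilde P$ vanish on $\mathcal P$, and agree with $J$ and $P$ on $\mathcal P^\perp$. We conclude with $\tilde T'=\tilde Q\tilde J+\tilde P(\mathrm{Id}-\tilde J)$. □

**Corollary 2.5** (Max-cut). *Let the constraints be $X_{ii}=1/n$, with $n\ge3$, and assume (F) with $r=1$. Let $\mu_1\le\dots\le\mu_{n-1}$ be the positive eigenvalues of $Z_\star$. The spectral radius of $T'$ is at least $\sqrt{1-1/n}$ for every $t$. For $t=2\sqrt{2(n-2)}/(n\mu_{n-1})$, the spectral radius of $\tilde T'$ is at most*

$$(1+t\mu_1)^{-1/2}=1-\Theta\Big(\frac{\mu_1}{\mu_{n-1}\sqrt n}\Big).$$

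*Proof.* The first claim follows from Proposition 2.4. Write $X_\star=uu^\top$, and let $v_j$ be orthonormal eigenvectors for the $\mu_j$. Set $H_j=(uv_j^\top+v_ju^\top)/\sqrt2$. Then $JH_j=a_jH_j$ with $a_j=1/(1+t\mu_j)$, and $\langle H_i,PH_j\rangle=(2/n)\delta_{ij}$.

The planes $\operatorname{span}(H_j,PH_j)$ are orthogonal to each other and to $\mathcal P$, and they are invariant under $P$ and $J$. Together with $\mathcal P$ they contain the ranges of $P$ and $J$, so $\tilde T'$ vanishes on the orthogonal complement of their sum.

On the $j$-th plane, $\tilde T'$ has trace $1+a_j(1-4/n)$ and determinant $a_j(1-2/n)$. The discriminant is nonpositive exactly when $t\mu_j\le2\sqrt{2(n-2)}/n$. In that case both eigenvalues have modulus at most $\sqrt{a_j}$. □

## 3 Slow mode: the run from the origin

The starting points in Theorem 2.1(i) are special. We now bound the run from $V_0=0$. Assume (F) with $r=1$, so that $X_\star$ is the only primal solution. Let $\mathcal Z$ be the set of optimal $Z$. We measure accuracy in a way that does not involve $t$:

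$$\operatorname{err}_k=\|X_k-X_\star\|+\frac{\operatorname{dist}(Z_k,\mathcal Z)}{\|Z_\star\|}.$$

**Theorem 3.1** (Lower bound from the standard start). *Assume (T) and (F), with $r=1$ and $n\ge400$. Suppose that*

$$\|Z_\star-\gamma(I-\Pi)\|\le\theta\gamma\sqrt{n-1}\quad\text{for some}\quad \frac1{4\sqrt n}\le\theta\le\frac14.$$

*Then for every $t\ge4/(\gamma\sqrt{n-1})$, Algorithm 1.1 started from $V_0=0$ satisfies*

$$\operatorname{err}_k\ge\theta/2\qquad\text{for all }k\le\frac{\sqrt n}{16\,\theta}.$$

*Proof.* Set $B=t\gamma\sqrt{n-1}\ge4$. We compare the run with the run $(U_k)$ started at

$$U_0=V_\star-E_1+\sqrt{B^2-1}\,E_2=-t\big(Z_\star-\gamma(I-\Pi)\big)-\big(B-\sqrt{B^2-1}\big)E_2.$$

Since $T$ is nonexpansive,

$$\|V_k-U_k\|\le\|U_0\|\le\theta B+1/4. \tag{10}$$

Write $\xi(U_k)=(x_k,w_k)$. The distance $\|U_k-V_\star\|$ starts at $B$ and does not increase. So (9) applies at every step, and $U_k$ stays in $V_\star+\mathcal P$. We bound $\|\xi(U_k)\|$ from below in two ways.

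*First bound.* If $x_k\ge-1$, the norm is multiplied by $s$. If $x_k<-1$, then $U_k^+=0$, and (7) gives $\|\xi(U_{k+1})\|\ge\|QX_\star\|=s$. By induction,

$$\|\xi(U_k)\|\ge s^k\ge7/8\qquad\text{for }k\le n/4. \tag{11}$$

*Second bound.* Let $\varphi=\arcsin(1/\sqrt n)$ and $\psi=\arcsin(1/B)\le0.26$. Let $k_0$ be the first integer with $k_0\varphi-\psi>\pi$, so that $k_0\le3.41\sqrt n+1$. For $k\le k_0$,

$$(x_k,w_k)=s^kB\,\big(\sin(k\varphi-\psi),\ \cos(k\varphi-\psi)\big),$$

because this formula gives $x_k\ge-1$ for $k<k_0$. Consider

$$\zeta_k=cx_k+sw_k=\operatorname{tr}(U_k-V_\star)/\sqrt n.$$

Using $n\ge400$, we get

$$\zeta_{k_0}=s^{k_0}B\cos\big((k_0-1)\varphi-\psi\big)\le-s^{k_0+1}B\le-0.9B.$$

So the trace has overshot its optimal value. It can only recover slowly, since (2) gives

$$\operatorname{tr}T(V)=\operatorname{tr}V+1-\operatorname{tr}V^+\le\operatorname{tr}V+1.$$

Thus $\zeta_k\le-0.9B+k/\sqrt n$ for $k\ge k_0$. For $k\le k_0$ the norm of $\xi(U_k)$ is at least $0.9B$. Hence

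$$\|\xi(U_k)\|\ge0.65B\qquad\text{for }k\le B\sqrt n/4. \tag{12}$$

Now let $k\le\sqrt n/(16\theta)$, which is at most $n/4$. If $\theta B\le1/4$, then (10) and (11) give $\|\xi(V_k)\|\ge3/8\ge\theta B$. If $\theta B>1/4$, then $k\le B\sqrt n/4$, and (10) and (12) give $\|\xi(V_k)\|\ge0.4B-1/4\ge\theta B$.

Finally, $t\|Z_\star\|\le(1+\theta)B$, so (6) yields

$$\theta B\le\|X_k-X_\star\|+t\operatorname{dist}(Z_k,\mathcal Z)\le\tfrac54B\operatorname{err}_k. \qquad\square$$

## 4 The Lovász theta number: error bounds

Let $G$ be a graph on $n\ge2$ vertices, and let $\mathbf 1$ be the all-ones vector. The theta problem is

$$\vartheta(G)=\max\{\langle\mathbf 1\mathbf 1^\top,X\rangle:\ X\in\Delta,\ X_{ij}=0\text{ for all edges }ij\}=\min_{M\in\mathcal M}\lambda_{\max}(M).$$

Here $\mathcal M$ is the set of symmetric matrices equal to $1$ on the diagonal and on the non-edges. We take $C=-\mathbf 1\mathbf 1^\top$. The projector $\tilde P$ keeps the entries on the edges.

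A feasible rank-one matrix is supported on a stable set, and it can be optimal only if it is uniform there. So (F) with $r=1$ means the following. There are a stable set $S$ of size $\alpha$ and a matrix $M_\star\in\mathcal M$ such that, with $u=\mathbf 1_S/\sqrt\alpha$,

$$Z_\star=\alpha I-M_\star\succeq\gamma(I-uu^\top),\qquad X_\star=uu^\top. \tag{13}$$

Then $\beta_\star=t\alpha$ and $\tilde V_\star=X_\star+tM_\star$. Also $\gamma\le\alpha$, because $\operatorname{tr}Z_\star=n(\alpha-1)\le(n-1)\alpha$. The fixed points of $\tilde T$ are the matrices $X_\star+H$ with $H\in t\mathcal M$ and $\lambda_{\max}(H)=t\alpha$.

Let $R$ be the complement of $S$. For $i\in R$, let $d_i\ge1$ be the number of neighbours of $i$ in $S$. Put $\delta=\min_i d_i/\alpha$, with $\delta=1$ if $R$ is empty. Our condition number is any $\kappa$ such that

$$\kappa\ge\max\Big\{\frac1\delta,\ \frac1{t\gamma},\ t\|M_\star\|_2\Big\}. \tag{14}$$

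We write $a\lesssim a'$ when $a\le c_0\kappa^pa'$ for absolute constants $c_0$ and $p$.

**Lemma 4.1** (Error bound with the shift). *Assume (13) and (14). If $\|V-\tilde V_\star\|\le\kappa$, then*

$$\operatorname{dist}(V,\operatorname{Fix}\tilde T)\lesssim\|V-\tilde T(V)\|.$$

The first two steps below follow the usual dual-certificate argument for low-rank recovery [CSV13]. The last step uses the mixing argument of [Rob75].

*Proof.* Let $X,W$ be as in (3), let $\lambda=\lambda_{\max}(W)$, and let $f=\|V-\tilde T(V)\|$. By (4),

$$f^2=\|\tilde PX\|^2+\|\tilde Q(W-tM_\star)\|^2.$$

Both $\|X-X_\star\|$ and $\|W-tM_\star\|$ are at most $\kappa$, so $\|W\|_2\le2\kappa$. The distance to be bounded is at most $\kappa$. We may therefore assume that $f$ is smaller than any prescribed inverse polynomial in $\kappa$.

*Step 1: the mass away from $u$.* Put $e=1-u^\top Xu$. Since $\langle W,X-X_\star\rangle\ge0$,

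$$t\gamma e\le t\langle Z_\star,X\rangle\le\langle W-tM_\star,\ X-X_\star\rangle\le2\kappa f.$$

The last inequality comes from splitting the inner product with $\tilde P$ and $\tilde Q$, and using $\tilde PX_\star=0$. Hence $e\lesssim f$, and we may assume $e\le1/2$.

*Step 2: the coordinates outside $S$.* Write

$$X=(1-e)uu^\top+ux^\top+xu^\top+X_2,\qquad x\perp u,\quad X_2u=0.$$

Then $X_2\succeq0$ has trace $e$, so $\|X_2\|\le e$. Split $x=x_S+x_R$ according to supports, and note that $x_S\perp u$. Since $S$ is stable,

$$\|\tilde P(ux^\top+xu^\top)\|^2=\frac2\alpha\sum_{i\in R}d_ix_i^2\ge2\delta\|x_R\|^2.$$

Therefore $\sqrt{2\delta}\,\|x_R\|\le f+e\lesssim f$.

*Step 3: the coordinates inside $S$.* The constraints do not control $x_S$, so we use complementarity instead. The matrix $H=\tilde PW+t\tilde QM_\star$ belongs to $t\mathcal M$, and $\|H-W\|\le f$. The vector $Xu=(1-e)u+x$ has norm at most one and satisfies $WXu=\lambda Xu$. With Step 2, this gives

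$$\big\|(H-\lambda I)\big((1-e)u+x_S\big)\big\|\lesssim f. \tag{15}$$

The $S\times S$ block of $H$ is $t\alpha uu^\top$. So the part on $S$ of the vector in (15) is

$$(t\alpha-\lambda)(1-e)u-\lambda x_S,$$

a sum of two orthogonal vectors. The first gives $|\lambda-t\alpha|\lesssim f$. As $t\alpha\ge t\gamma\ge1/\kappa$, we may assume $\lambda\ge1/(2\kappa)$. The second then gives $\|x_S\|\lesssim f$.

Consequently $\|X-X_\star\|\lesssim f$. By (15), the vector $h=Hu-t\alpha u$ also satisfies $\|h\|\lesssim f$.

*Step 4: a nearby dual solution.* The vector $h$ is supported on $R$. Let $N$ be the symmetric matrix with entries $h_i\sqrt\alpha/d_i$ on the edges $ij$ with $i\in R$ and $j\in S$, and zero elsewhere. Then $Nu=h$ and $\|N\|^2\le2\|h\|^2/\delta$.

The matrix $H_1=H-N$ belongs to $t\mathcal M$ and satisfies $H_1u=t\alpha u$. Its largest eigenvalue is $t\alpha+\eta$, where

$$0\le\eta\le|\lambda-t\alpha|+f+\|N\|\lesssim f.$$

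Set $\nu=\eta/(\eta+t\gamma)$ and $H_2=(1-\nu)H_1+\nu tM_\star$. Then $H_2\in t\mathcal M$ and $H_2u=t\alpha u$. On $u^\perp$ its eigenvalues are at most $t\alpha+(1-\nu)\eta-\nu t\gamma=t\alpha$. So $X_\star+H_2$ is a fixed point.

Finally $\|H_2-H_1\|\le\kappa\eta\|H_1-tM_\star\|\lesssim f$, and hence $\|V-X_\star-H_2\|\lesssim f$. □

**Lemma 4.2** (Error bound without the shift). *Assume (13) and (14). If $\|V-V_\star\|\le\kappa$, then*

$$\operatorname{dist}(V,\operatorname{Fix}T)\lesssim\sqrt n\,\|V-T(V)\|.$$

*Proof.* Let $X=V^+$, $W=-V^-$, $\tau=\operatorname{tr}X$ and $f=\|V-T(V)\|$. By (4),

$$f^2=\|\tilde PX\|^2+(\tau-1)^2/n+\|Q(W+tZ_\star)\|^2.$$

The claim is trivial if $\sqrt nf\ge1/2$, so we assume $\sqrt nf<1/2$. Then $\tau\ge1/2$. Define

$$\beta=t\alpha-\operatorname{tr}(W+tZ_\star)/n,\qquad \tilde X=X/\tau,\qquad \tilde W=W+\beta I,\qquad \tilde V=\tilde X+\tilde W.$$

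Since $W\preceq0$ and $WX=0$, we have $\lambda_{\max}(\tilde W)=\beta$ and $\operatorname{Proj}_\Delta(\tilde V)=\tilde X$. The matrix $\tilde W-tM_\star$ is the traceless part of $W+tZ_\star$. Therefore $\|\tilde V-\tilde V_\star\|\le3\kappa$ and $\|\tilde V-\tilde T(\tilde V)\|\le2f$.

Lemma 4.1, applied with $3\kappa$, gives a fixed point $X_\star+H$ of $\tilde T$ at distance $\lesssim f$ from $\tilde V$. Then $\|\tilde W-H\|\lesssim f$, and so $|\beta-t\alpha|\lesssim f$. The matrix $X_\star+H-t\alpha I$ is a fixed point of $T$. Its distance to $V$ is at most

$$|\tau-1|+\|\tilde V-X_\star-H\|+\sqrt n\,|\beta-t\alpha|\lesssim\sqrt n\,f. \qquad\square$$

**Theorem 4.3** (Global linear rates). *There are absolute constants $c_0\ge1$ and $p$ with the following property. Assume (13) and (14).*

*(i) If $\|V_0-\tilde V_\star\|\le\kappa$, Algorithm 1.2 satisfies*

$$\operatorname{dist}(V_k,\operatorname{Fix}\tilde T)\le\Big(1-\frac1{c_0\kappa^p}\Big)^k\operatorname{dist}(V_0,\operatorname{Fix}\tilde T).$$

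*(ii) If $\|V_0-V_\star\|\le\kappa$, Algorithm 1.1 satisfies*

$$\operatorname{dist}(V_k,\operatorname{Fix}T)\le\Big(1-\frac1{c_0\kappa^pn}\Big)^k\operatorname{dist}(V_0,\operatorname{Fix}T).$$

*In both cases the iterates converge at the same rate, and $\operatorname{err}_k$ is at most $4\kappa$ times the distance on the left.*

*Proof.* By (5), the iterates stay in the ball of radius $\kappa$. Applying (5) with the nearest fixed point shows that each step decreases the squared distance to the fixed points by at least the squared residual. Lemmas 4.1 and 4.2 then give the two rates. The distance to each fixed point is nonincreasing, so $\|V_l-V_k\|$ is at most twice the distance on the left for $l\ge k$. Hence the iterates converge at the same rate.

Let $d$ be the distance on the left. Then $\|X_k-X_\star\|\le d$, and $\operatorname{dist}(Z_k,\mathcal Z)\le(1+\sqrt n)d/t$. The term $\sqrt n$ accounts for $\lambda_{\max}(W_k)I$ in the shifted method. We conclude with $t\|Z_\star\|\ge\sqrt{n-1}/\kappa$. □

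Every starting point is covered, by taking $\kappa$ large enough. By Theorem 2.1(i), the factor $n$ in (ii) cannot be removed for any graph satisfying (13).

## 5 Illustrations

### 5.1 Perfect graphs

We use the following fact [GLS88, §9.3]. Let $G$ be perfect, with positive vertex weights $w$. Consider the symmetric matrices whose entries on the diagonal and on the non-edges are $\sqrt{w_iw_j}$. The minimum of $\lambda_{\max}$ over these matrices is attained, and it equals the maximum weight of a stable set.

**Corollary 5.1** (Perfect graphs). *Let $G$ be a perfect graph on $n\ge2$ vertices with a unique maximum stable set. Then (13) holds with $\gamma=1/(2n+1)$. For every $t$, Algorithm 1.1 therefore has a mode with factor $\sqrt{1-1/n}$. For $n^{-2}\le t\le1$, both algorithms started from zero reach $\operatorname{err}_k\le\varepsilon$, for $0<\varepsilon\le1$, within $n^{O(1)}\log(2/\varepsilon)$ iterations.*

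*Proof.* Uniqueness implies $\alpha\ge2$. Give weight $1$ to the vertices of $S$, and weight $\alpha/(\alpha-1)$ to those of $R$. Every other stable set has at most $\alpha-1$ vertices, so the maximum weight is $\alpha$.

Let $M_w$ attain the minimum above, and set $D=\operatorname{Diag}(\sqrt w)$. Then $M_\star=D^{-1}M_wD^{-1}$ belongs to $\mathcal M$, and

$$Z_1=\alpha D^{-2}-M_\star\succeq0,\qquad Z_\star=Z_1+I_R,$$

where $I_R$ is the coordinate projector on $R$. Since $u^\top Z_\star u=0$, we have $Z_\star u=0$. Also $\|Z_1\|_2\le\operatorname{tr}Z_1\le\alpha n$. For $v\perp u$,

$$\alpha\|v_S\|^2=v_S^\top Z_1v_S\le2v^\top Z_1v+2\alpha n\|v_R\|^2.$$

Hence $\|v\|^2\le(2n+1)\,v^\top Z_\star v$, which is (13).

We have $\delta\ge1/n$ and $\|Z_\star\|\le\operatorname{tr}Z_\star\le n^2$. So Theorem 4.3 applies with $\kappa=O(n^3)$. □

### 5.2 Planted stable sets

Fix a set $S$ of size $\alpha$, with $70\sqrt n\le\alpha\le n$. Make each pair not contained in $S$ an edge, independently with probability $1/2$. Let $M_0$ be the matrix equal to $-1$ on the edges and to $1$ elsewhere.

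**Corollary 5.2** (Separation of the two methods). *There are absolute constants $c_1$ and $q$ such that, with probability tending to one as $n\to\infty$, the following hold for all $0<\varepsilon\le1$.*

*(i) For every $t\ge5/(\alpha\sqrt n)$, Algorithm 1.1 started from zero has $\operatorname{err}_k\ge8\sqrt n/\alpha$ for all $k\le\alpha/256$.*

*(ii) For $0.1/n\le t\le10/\alpha$, Algorithm 1.2 started from zero reaches $\operatorname{err}_k\le\varepsilon$ within $c_1(n/\alpha)^q\log(2/\varepsilon)$ iterations.*

*(iii) For $0.1/\alpha\le t\le10/\alpha$, Algorithm 1.2 started from $V_0=tM_0$ reaches $\operatorname{err}_k\le\varepsilon$ within $c_1\log(2/\varepsilon)$ iterations.*

*Statements (i) and (ii) remain true if arbitrary edges not contained in $S$ are added to the graph.*

*Proof.* We use the certificate of Feige and Krauthgamer [FK00]. Let $M_\star$ agree with $M_0$, except on the edges $ij$ with $i\in R$ and $j\in S$, where it equals $-(\alpha-d_i)/d_i$. Then $M_\star\in\mathcal M$ and $M_\star u=\alpha u$.

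The following three estimates hold with probability tending to one.

- All $d_i\ge\alpha/3$, by Hoeffding's inequality.
- $\sum_i(2d_i-\alpha)^2\le1.04\,n\alpha$, by Chebyshev's inequality.
- $\|M_0-\alpha uu^\top\|_2\le4.5\sqrt n$. Indeed, this matrix is $I_R$ plus a symmetric random sign matrix with zero diagonal, minus the $S\times S$ block of the latter. The sign matrix has norm at most $2.1\sqrt n$ [FK81].

The first two estimates give

$$\|M_\star-M_0\|^2=2\sum_{i\in R}(2d_i-\alpha)^2/d_i\le6.25\,n.$$

Hence $\|M_\star-\alpha uu^\top\|_2\le7\sqrt n$. So (13) holds with $\gamma=\alpha-7\sqrt n\ge0.9\alpha$. Moreover $\delta\ge1/3$, $\|M_\star\|_2=\alpha$ and $\|M_\star\|\le\alpha+7n$.

The positive eigenvalues of $Z_\star$ lie in $[\gamma,\gamma+14\sqrt n]$. Theorem 3.1 therefore applies with $\theta=16\sqrt n/\alpha$, which gives (i). Theorem 4.3(i) applies with $\kappa=81n/\alpha$ in case (ii), and with $\kappa=12$ in case (iii).

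Adding edges keeps $M_\star$ in $\mathcal M$ and does not decrease $\delta$. This proves the last claim. □

The range $0.1\le t\le10$ recommended in [MPRW09] for $\|C\|=1$ corresponds here to $0.1/n\le t\le10/n$. It lies within the ranges of both (i) and (ii). When $\alpha$ is proportional to $n$, the shift thus reduces the number of iterations needed for accuracy $n^{-1/2}$ from $\Omega(n)$ to $O(\log n)$. The instance, the starting point and the parameter are the same for both methods.

### 5.3 Conclusions and perspectives

For the problems studied here, the suggestion of [MPRW09] is correct. A rank-one solution slows the boundary point method down even when strict complementarity holds with a wide margin. The cause is a single oscillation between the scale of $X$ and the multiplier of the trace constraint, and a shift of the eigenvalues removes it.

Some limits should be kept in mind. We have run no experiments, and we have not checked whether the DIMACS Sanchis instances satisfy (13), so other causes may also act there. The results do not cover the rule of [MPRW09] for updating $t$, and the exponent $p$ in Theorem 4.3 has not been optimized. For solutions of rank $r$ with unequal eigenvalues, we prove only the bound of order $\sqrt{n/r}$ in Proposition 2.3. Whether the order $n/r$ persists for them is open.
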